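# Optimal Communication Schedules in Consensus-Based Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the processors of a network should communicate in order to minimize an average of Lipschitz convex functions in the least time. We use the time model of Tsianos, Lawlor and Rabbat, in which a communication step costs as much as some number $\rho$ of iterations. Suppose the target accuracy takes $U$ iterations when communication is free. We show that the least worst-case cost, over all algorithms and all schedules fixed in advance, is $U+(\frac38+o(1))(6\rho U)^{2/3}$ on every connected graph. The spectral gap enters neither term. To attain this cost, processors must communicate more and more frequently, at intervals proportional to the cube root of the number of remaining iterations. Random communication times do strictly better. They attain the exact centralized error for $T$ iterations with at most $4\sqrt T$ averaging rounds in expectation, whereas a fixed schedule must communicate after every iteration to do so. This lowers the optimal cost to $U+\Theta(\sqrt U)$.

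## I. Introduction

If communication takes time, at which iterations should processors communicate? We answer this question for $n\ge2$ processors that solve

$$
\underset{x\in\mathbb R^d}{\text{minimize}}\quad F(x)=\frac1n\sum_{i=1}^n f_i(x). \tag{1}
$$

Each $f_i$ is convex, $L$-Lipschitz in the Euclidean norm, and available only to processor $i$. We assume that $F$ has a minimizer $x^*$ with $\|x^*\|\le R$.

Tsianos, Lawlor and Rabbat [1] charge $1/n$ time units for an iteration and $kr$ for an exchange with $k$ neighbors. They analyze distributed dual averaging [2] in this model. Their bounds favor expander graphs and growing intercommunication intervals $h_j=j^p$ with $p<1/2$. We keep their time model and optimize over the algorithm and the entire schedule together.

The orders of magnitude are known. Accuracy $\epsilon$ requires $\Omega(1/\epsilon)$ communication steps [3], and $O(1/\epsilon)$ steps suffice together with $O(1/\epsilon^2)$ iterations [4], [5]. These results do not identify the best schedule. Computation dominates the total time, so a constant factor lost in computation outweighs all the communication saved. For example, the guarantee in [5] uses about 16 times the centralized number of iterations. Other work selects schedules by optimizing upper bounds for local stochastic gradient descent, and arrives at decreasing [6], increasing [7] or constant [8] intervals depending on the assumptions. Worst cases of a given method with local steps are computed numerically in [9]. Asymptotic independence of the network is proved in [10] for a subgradient method with step sizes decaying faster than $1/\sqrt t$, and [11] observes that sparse graphs can be faster in practice.

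Our benchmark is the exact centralized minimax error $LR/\sqrt{T+1}$ after $T$ subgradients, due to Drori and Teboulle [12]; see [13] for all the fixed-step methods attaining it. Write

$$
U=(LR/\epsilon)^2,\qquad \rho=nkr .
$$

For every connected graph of maximum degree $k$, we show that the least time $\tau(\epsilon)$ to reach accuracy $\epsilon$ behaves as follows as $\epsilon\to0$.

| Schedules allowed | Overhead $n\tau(\epsilon)-U$ |
|---|---|
| Fixed, with nondecreasing intervals | $(1+o(1))\left(\frac3{16}\rho^2U^2\log U\right)^{1/3}$ |
| Fixed, arbitrary | $(1+o(1))\,\frac38(6\rho U)^{2/3}$ |
| Random | $\Theta(\sqrt U)$ |

Each row is an upper bound together with a lower bound for all algorithms. The first row covers every schedule considered in [1]. The second can be attained only with intervals that shrink, and it makes a cycle faster than any expander of degree three or more at high accuracy. The third shows that a schedule loses time by being predictable. To our knowledge, all three are new.

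Section II describes the setting and an algorithm. Section III gives the time model and the exact error of each schedule on the complete graph. Section IV finds the best schedules on general graphs, and Section V lists open questions. The longer proofs are in the Appendix.

## II. Distributed Optimization on a Schedule

The processors are the nodes of a connected graph $G$. In an *iteration*, each node $i$ chooses a point and obtains the value and a subgradient of $f_i$ there. In a *communication step*, each node sends one vector in $\mathbb R^d$ to each neighbor.

A *fixed schedule* $(h_1,\dots,h_H)$ places the $j$th communication step after iteration $t_j=h_1+\dots+h_j$, and we set $T=t_H$. After the last step, node $i$ outputs $\hat x_i$. The error of an algorithm, denoted $\mathrm{Err}$, is the supremum of $\max_i\mathbb E[F(\hat x_i)-F(x^*)]$ over all dimensions, functions and subgradient oracles.

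Our lower bounds allow arbitrary randomized algorithms. They hold even if a communication step reveals everything that any node knows to all nodes. Repeating such a step reveals nothing more, so for fixed schedules we may assume $h_j\ge1$.

For upper bounds, fix a symmetric, doubly stochastic, positive semidefinite matrix $P$ supported on $G$, with second largest eigenvalue $\lambda_2<1$. Put $\omega=\lambda_2/(1-\lambda_2)$.

### A. Consensus on Forecasts

Each node will output a weighted average of its own query points. It keeps a forecast of that average, and communication brings the forecasts into agreement. The coefficients come from a planar construction.

**Arcs.** An *arc* is a sequence of nonzero points $q_0,\dots,q_h\in\mathbb R^2$. To obtain $q_t$, turn the ray through $q_{t-1}$ counterclockwise by $\alpha_t\in(0,\pi/2)$ and project $q_{t-1}$ orthogonally onto it. We require $\sum_t\alpha_t<\pi$, and we rotate the arc so that $q_0-q_h$ points along the positive horizontal axis. All its points then lie above that axis.

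The *steps* $\delta_t=q_{t-1}-q_t$ satisfy
$$
\delta_t\perp q_t,\qquad |\delta_t|^2=|q_{t-1}|^2-|q_t|^2 .
$$
The *weight* $w_t$ is the first coordinate of $\delta_t$. It equals $\tan\alpha_t$ times the height of $q_t$, so it is positive. The weights of an arc sum to $|q_0-q_h|$.

**Iterations.** Assign an arc with $h_j$ steps to interval $j$. Node $i$ stores a pair $z_i=(x_i,y_i)$ of vectors and a running sum $s_i$, all initially zero. For $q=(A,B)$, write $q\cdot z_i=Ax_i+By_i$ and $q\otimes g=(Ag,Bg)$. With step size $a>0$, the iteration belonging to a step $\delta$ of weight $w$ is

$$
u_i=\frac{\delta\cdot z_i}{w},\qquad s_i\leftarrow s_i+wu_i,\qquad z_i\leftarrow z_i-a\,\delta\otimes g_i,\quad g_i\in\partial f_i(u_i). \tag{2}
$$

Since $\delta_t\perp q_t$, the *forecast* $s_i+q_t\cdot z_i$ is constant along an arc.

**Communication.** At step $j$, let $q$ be the last point of arc $j$ and let $q'$ be the first point of arc $j+1$. For $j=H$, take $q'=(|q|,0)$. Choose $\beta_j\in[0,1]$ and put
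$$
D=\operatorname{diag}(1,\beta_j),\qquad \theta_j=\langle q',q'-Dq\rangle,\qquad \sigma_j=|q'|^2-|q|^2 .
$$
Node $i$ sends a single vector $m_i$ and updates its state:

$$
m_i=s_i+q'\cdot Dz_i,\qquad z_i\leftarrow Dz_i-\frac{q'-Dq}{\theta_j}\otimes\big(m_i-(Pm)_i\big). \tag{3}
$$

Number the steps of all arcs consecutively. Count the final $q'$ as one more step $\delta_{T+1}$, of weight $|q'|$, which needs no subgradient. Let $W=\sum_{t\le T+1}w_t$ and $E=\sum_{t\le T+1}|\delta_t|^2$. The output is $\hat x_i=(Pm)_i/W$, computed from the last messages.

Suppose that

$$
\theta_j>0,\quad \sigma_j\ge0\quad(j\le H),\qquad \sigma_j\ge\omega\theta_j\Big(\frac{\theta_j}{\theta_{j+1}}-1\Big)\quad(j<H). \tag{4}
$$

Then, with $a=R/(L\sqrt{E+n\omega\theta_H})$, Appendix A shows that

$$
\mathrm{Err}\le LR\,\frac{\sqrt{E+n\omega\theta_H}}{W}. \tag{5}
$$

## III. The Exact Communication/Computation Tradeoff

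### A. Time Model

As in [1], one time unit is the cost of a subgradient on the full data, and $r>0$ is the cost of exchanging one message. If $G$ has maximum degree $k$, a schedule takes

$$
\tau=\frac Tn+Hkr=\frac{T+\rho H}{n}\quad\text{time units}. \tag{6}
$$

Let $\tau(\epsilon)$ be the least value of (6) over all fixed schedules and algorithms with $\mathrm{Err}\le\epsilon$. In asymptotic statements, $G$ and $r$ are fixed and $U\to\infty$.

### B. Simple Case: The Complete Graph

Consider an arc with $|q_0|=1$ and $h$ equal angles $\alpha$. Its final radius is $c=\cos^h\alpha$, and its chord has length $\ell=\sqrt{1-2c\cos h\alpha+c^2}$. For $v\ge1$ define

$$
\Phi_h(v)=\max_{0\le\alpha\le\pi/\max\{h,2\}}(\ell+cv). \tag{7}
$$

The maximum is attained in the interior. At $\alpha=0$ the value is $v$ and the right derivative is $h$. At the other endpoint the value is $1$ if $h\le2$, and the derivative is $(1+v)\,dc/d\alpha<0$ if $h\ge3$. Note also that $v<\Phi_h(v)\le v+2$.

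**Exact error.** Given a schedule, set $V_H=1$ and $V_{j-1}=\Phi_{h_j}(V_j)$. On the complete graph, for every $n\ge2$,

$$
\min_{\text{algorithms}}\mathrm{Err}=\frac{LR}{V_0}. \tag{8}
$$

The lower bound is proved in Appendix B and holds on every graph.

For the upper bound, take $P=\mathbf 1\mathbf 1^T/n$, so that $\omega=0$. Give arc $j$ the maximizing angle for $\Phi_{h_j}(V_j)$, with associated values $c_j$ and $\ell_j$. Start the first arc at radius $1$ and each later arc at the radius where the previous one ends. Then $\sigma_j=0$ and $E=1$. With $\beta_j=0$ we have $\theta_j>0$, because $|Dq|<|q|=|q'|$. Finally, $W=\ell_1+c_1(\ell_2+c_2(\cdots))=V_0$, and (5) applies.

For example, $\Phi_1(v)=\sqrt{v^2+1}$, so communicating at every iteration gives $LR/\sqrt{T+1}$. Two iterations followed by one communication give $3LR/5$. As all intervals grow, the error tends to $LR/(2H+1)$.

**Wasted iterations.** Define the *wasted fraction* $\eta_j$ of interval $j$ by
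$$
V_{j-1}^2-V_j^2=(1-\eta_j)h_j ,
$$
so that $V_0^2=T+1-\sum_j\eta_jh_j$. Appendix C shows that

$$
0\le\eta_j<1,\qquad \eta_j\ge(1-6\sqrt{\eta_j})\,\frac{h_j^2-1}{12V_{j-1}^2}. \tag{9}
$$

In particular, $\eta_j>0$ whenever $h_j\ge2$. A fixed schedule that skips even one communication cannot attain the centralized error. The bound is larger near the end of the run, where $V_{j-1}$ is small.

We now convert waste into time. Accuracy $\epsilon$ requires $V_0^2\ge U$. For $u\in(1,U]$, write $h(u)=h_j$ and $\eta(u)=\eta_j$, where $V_j^2<u\le V_{j-1}^2$. Then $V_{j-1}\le\sqrt u+2$. Since $h_j+\rho\ge(1+\eta_j+\rho/h_j)(V_{j-1}^2-V_j^2)$, on every graph we have

$$
T+\rho H\ge U-1+\int_1^U\Big(\eta(u)+\frac{\rho}{h(u)}\Big)\,du. \tag{10}
$$

## IV. General Case: Any Connected Graph

On a general graph we use arcs with steps of unit length, as in the spiral of Theodorus. Let arc $j$ end at squared radius $M_j$. Then $\sigma_j=M_{j+1}+h_{j+1}-M_j$ for $j<H$. Put $h_{H+1}=0$, and suppose that some numbers $\theta_j$ satisfy (4) and

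$$
\sigma_j\le h_{j+1},\qquad 3\max\{h_j,h_{j+1}\}^2\le\theta_j\le M_j\qquad(j\le H). \tag{11}
$$

Appendix D shows that the $\beta_j$ can then be chosen so that

$$
\Big(\frac{LR}{\mathrm{Err}}\Big)^2\ge T-\sum_{j=1}^H\frac{h_j^3}{12M_j}-(1+2n\omega)M_H. \tag{12}
$$

The constant $12$ is the same as in (9). The graph appears only in the last term of (12).

### A. Intervals of Bounded Length

Suppose $h_j\le h$ for all $j$. Take $M_j=3h^2+T-t_j$ and $\theta_j=3h^2$, so that $\sigma_j=0$. Using $h_j/M_j\le\int_{M_j}^{M_j+h_j}dx/(x-h)$ in (12) gives

$$
\Big(\frac{LR}{\mathrm{Err}}\Big)^2\ge T-\frac{h^2}{12}\log\Big(1+\frac T{h^2}\Big)-3(1+2n\omega)h^2. \tag{13}
$$

Thus every schedule with intervals of length $o(\sqrt T)$ admits error $(1+o(1))LR/\sqrt T$.

For the schedules $h_j=\lceil j^p\rceil$ of [1], this covers all $p<1$, and that range is exact. If $p\ge1$, the last $H/2$ intervals have $h_j^2=\Omega(T)$, while $V_{j-1}^2\le T+1$. By (9), a constant fraction of all iterations is then wasted.

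### B. Increasingly Frequent Communication

Our main result for fixed schedules is that, on every connected graph,

$$
\boxed{\;n\,\tau(\epsilon)=U+\Big(\frac38+o(1)\Big)(6\rho U)^{2/3}.\;} \tag{14}
$$

Moreover, in every family of schedules attaining (14), all but $o(T)$ iterations lie in intervals satisfying

$$
h_j=(1+o(1))\big(6\rho\,(T-t_j)\big)^{1/3}. \tag{15}
$$

**Lower bound.** Put $h^*(u)=(6\rho u)^{1/3}$ and $y(u)=h(u)/h^*(u)$. As $u\to\infty$, uniformly over schedules,
$$
\eta(u)+\frac\rho{h(u)}\ge(1-o(1))\,\frac{\rho}{h^*(u)}\min\Big\{2,\ \frac{y(u)^2}2+\frac1{y(u)}\Big\}.
$$
This is immediate if $\eta(u)\ge2\rho/h^*(u)$. Otherwise $\eta(u)=o(1)$, and (9) gives $\eta(u)\ge(1-o(1))(h(u)^2-1)/(12u)$. The inequality then follows from $h^*(u)^2/(12u)=\rho/(2h^*(u))$.

The function $y^2/2+1/y$ has its unique minimum $3/2$ at $y=1$, and
$$
\int_1^U\frac{\rho\,du}{h^*(u)}=\Big(\frac14+o(1)\Big)(6\rho U)^{2/3}.
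$$
Substituting in (10) proves the lower bound in (14).

**Shape of an optimal schedule.** Suppose (14) is attained, and fix $\gamma>0$. Since the minimum at $y=1$ is strict, the set of $u$ with $|y(u)-1|>\gamma$ has measure $o(U)$. Also,
$$
0\le T-t_j-(V_j^2-1)\le T+1-U=o(U).
$$
Hence $T-t_j=u+o(U)$ whenever $u$ belongs to interval $j$.

Now consider the values $u\ge\gamma U$ with $|y(u)-1|\le\gamma$. Their intervals satisfy (15) up to a factor $1\pm(\gamma+o(1))$. These intervals contain at least $(1-\gamma-o(1))U$ iterations, because $h_j\ge V_{j-1}^2-V_j^2$. Since $T=(1+o(1))U$, letting $\gamma\to0$ proves (15).

**Upper bound.** Fix $\gamma\in(0,1)$. Build the schedule backwards from $M_H=\sqrt U$, using
$$
h_j=\big\lceil(6\rho M_j)^{1/3}\big\rceil,\qquad M_{j-1}=M_j+(1-\gamma)h_j,\qquad \theta_j=\frac{\gamma M_j}{1+2\omega}.
$$
Then $\sigma_j=\gamma h_{j+1}$. For large $U$, condition (11) holds and $M_j\le2M_{j+1}$. Condition (4) holds because
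$$
\omega\theta_j\Big(\frac{\theta_j}{\theta_{j+1}}-1\Big)=\frac{\omega\gamma}{1+2\omega}\,\frac{M_j}{M_{j+1}}\,(1-\gamma)h_{j+1}\le\gamma h_{j+1}.
$$

Add intervals until the right side of (12) first reaches $U$. Each summand in (12) is $(1+o(1))\rho/2$, while $\min_j h_j\to\infty$. Therefore
$$
T=U+\big(\tfrac12+o(1)\big)\rho H+O(\sqrt U)=(1+o(1))U .
$$
Since $M_0=M_H+(1-\gamma)T$, we also have
$$
\rho H=(1+o(1))\int_{M_H}^{M_0}\frac{\rho\,dM}{(1-\gamma)(6\rho M)^{1/3}}=\frac{1+o(1)}{4(1-\gamma)^{1/3}}(6\rho U)^{2/3}.
$$
Adding $T$ and $\rho H$ and letting $\gamma\to0$ proves (14). Two thirds of the overhead is communication, and one third is additional computation.

**Choice of graph.** The graph enters (14) only through the degree in $\rho=nkr$. For given $n$ and $r$ and all sufficiently small $\epsilon$, a cycle is therefore strictly faster than any graph with $k\ge3$. This includes expanders and complete graphs. The spectral gap affects how small $\epsilon$ must be.

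### C. Nondecreasing Intervals

Let $\tau_\uparrow(\epsilon)$ be the least time when we require $h_1\le\dots\le h_H$. On every connected graph,

$$
n\,\tau_\uparrow(\epsilon)=U+(1+o(1))\Big(\frac3{16}\rho^2U^2\log U\Big)^{1/3}. \tag{16}
$$

For such a schedule, $h(u)$ is nonincreasing in $u$. Let $h=h(U/\log U)$ and $h'=\min\{h,U^{1/3}\}$. For $u\ge U/\log U$ we have $\rho/h(u)\ge\rho/h$. For $U^{2/3}\log U\le u\le U/\log U$ we have $h(u)\ge h'$ and $h'^2/u=o(1)$, so (9) gives $\eta(u)\ge(1-o(1))(h'^2-1)/(12u)$. The integral in (10) is therefore at least
$$
(1-o(1))\Big(\frac{\rho U}{h}+\frac{(h'^2-1)\log U}{36}\Big).
$$

If $h>U^{1/3}$, this has order at least $U^{2/3}\log U$. Otherwise it is smallest at $h=(18\rho U/\log U)^{1/3}$, which gives the lower bound in (16). By (13), a periodic schedule with this interval, rounded up, attains it. Growing intervals thus do not improve the leading term of the overhead over periodic ones.

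### D. Communication at Random Times

The hard functions behind (8) depend on where the intervals end. We now keep $T$ fixed and draw the communication times from a shared random seed, independently of the functions.

Node $i$ stores an iterate $x_i(t)$, its sum $s_i(t)=\sum_{t'\le t}x_i(t')$, and a drift $v_i$. Start from $x_i(1)=v_i=0$, and let $a=R/(L\sqrt{T+1})$. At iteration $t$, put $N=T+1-t$ and compute $y_i=x_i(t)-ag_i$ with $g_i\in\partial f_i(x_i(t))$. With probability $2/(1+\sqrt N)$, the nodes compute the network averages $\bar y$ and $\bar s(t)$ and set

$$
v_i\leftarrow\frac{\bar s(t)-s_i(t)}{N},\qquad x_i(t+1)=\bar y+v_i. \tag{17}
$$

Otherwise they set

$$
x_i(t+1)=y_i+v_i. \tag{18}
$$

Drift corrections are used in SCAFFOLD [14], and ProxSkip [15] combines them with coin flips. Here the drift is chosen to make the running sums meet at the deadline, and the probability rises as the deadline approaches.

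At $t=T$ the nodes always communicate, so $\hat x=s_i(T+1)/(T+1)$ is the same at every node. Appendix E shows that

$$
\boxed{\;\mathbb E\,F(\hat x)-F(x^*)\le\frac{LR}{\sqrt{T+1}}.\;} \tag{19}
$$

This is exactly the centralized minimax error. The expected number of executions of (17) is $\sum_{N\le T}2/(1+\sqrt N)\le4\sqrt T$. By (9), a fixed schedule needs all $T$ communication steps for the same guarantee, even with unlimited messages.

Let $\Delta$ be the diameter of $G$, and let $\tau_{\rm rand}(\epsilon)$ be the least expected time over random schedules and algorithms. For $U>1$,

$$
U-1+\frac\rho8\big(\sqrt U-2\big)\le n\,\tau_{\rm rand}(\epsilon)\le U+16\Delta\rho\sqrt U. \tag{20}
$$

For the upper bound, take $T=\lceil U\rceil-1$. The two averages in (17) take at most $4\Delta$ communication steps along a shortest-path tree.

For the lower bound, we use the fact that the hard distribution in Appendix B does not depend on the algorithm. The schedule $(1,\dots,1)$ can simulate any schedule with $T$ iterations, so $T+1\ge U$. Next let $K=\lfloor2\mathbb EH\rfloor$, so that $H\le K$ with probability at least $1/2$. The schedule with $K$ intervals of length $T$ can simulate every such run, and it has $V_0\le2K+1$. Hence $\epsilon\ge LR/(4K+2)$, which gives $\mathbb EH\ge(\sqrt U-2)/8$.

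## V. Conclusions and Future Work

For worst-case Lipschitz problems, the best fixed schedule communicates increasingly often, and randomizing the schedule lowers the overhead from order $\epsilon^{-4/3}$ to order $\epsilon^{-1}$. These results concern optimal algorithms with a known horizon, so they do not conflict with the experiments on dual averaging in [1]. They describe the second-order term of the running time, and we have not tested them experimentally.

The sharp constant in (20) remains open. Our analysis also leaves out constraints, schedules triggered by the data, and networks that grow as $\epsilon\to0$.

## Appendix

For quantities stacked over the nodes, inner products are averaged, so that $\|m\|^2=\frac1n\sum_i\|m_i\|^2$. We write $m^\perp$ for the stack of deviations $m_i-\bar m$.

### A. Proof of equation (5)

The consensus correction in (3) is related to exact diffusion [16]. We analyze it through the potential $\mathcal E=\|z-(x^*,0)\|^2$, which starts at most at $R^2$.

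Expanding the square and using the subgradient inequality, iteration $t$ increases $\mathcal E$ by at most
$$
-2aw_t\Big(\frac1n\sum_if_i(u_{it})-F(x^*)\Big)+a^2L^2|\delta_t|^2 .
$$

Now consider communication step $j$. Let $m^j$ be the messages, let $e^j=(I-P)m^j$, and let $z,z'$ be the states before and after the step. The mean of the first component of $z$ is unchanged, so $\mathcal E$ changes by $\|z'\|^2-\|z\|^2$.

By (3) and the definition of $\theta_j$, the new forecast is $s+q'\cdot z'=Pm^j$. The old forecast is $s+q\cdot z=Pm^{j-1}$, where $m^0=0$. We can also rewrite (3) as
$$
z'+q'\otimes e^j/\theta_j=D\big(z+q\otimes e^j/\theta_j\big).
$$
Since $D$ is a contraction, taking squared norms gives
$$
\|z'\|^2-\|z\|^2\le-\frac2{\theta_j}\big\langle e^j,P(m^j-m^{j-1})\big\rangle-\frac{\sigma_j}{\theta_j^2}\|e^j\|^2 .
$$

Put $Q_j=\langle m^j,(P-P^2)m^j\rangle\ge0$. Then
$$
2\big\langle e^j,P(m^j-m^{j-1})\big\rangle\ge Q_j-Q_{j-1},\qquad Q_j\le\omega\|e^j\|^2,\qquad \|(Pm^j)^\perp\|^2\le\omega Q_j .
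$$
The first inequality holds because $P-P^2\succeq0$. The other two are checked on each eigenspace of $P$. Summing by parts and using (4), the communication steps together decrease $\mathcal E$ by at least
$$
\frac{Q_H}{\theta_H}+\sum_{j<H}\Big[Q_j\Big(\frac1{\theta_j}-\frac1{\theta_{j+1}}\Big)+\frac{\sigma_j}{\theta_j^2}\|e^j\|^2\Big]\ge\frac{Q_H}{\theta_H}.
$$

For the analysis only, apply (2) once more with $\delta_{T+1}$. The final forecast shows that $\hat x_i=\sum_{t\le T+1}w_tu_{it}/W$. Convexity and $\mathcal E\ge0$ now give
$$
2aW\Big(\frac1n\sum_lf_l(\hat x_l)-F(x^*)\Big)\le R^2+a^2L^2E-\frac{Q_H}{\theta_H}.
$$

The deviations sum to zero, so $\|\hat x_i^\perp\|^2\le(n-1)\|\hat x^\perp\|^2$. Hence
$$
\frac1n\sum_l\|\hat x_i-\hat x_l\|\le\sqrt n\,\|\hat x^\perp\|\le\frac{\sqrt{n\omega Q_H}}W .
$$
By Lipschitz continuity,
$$
2aW\big(F(\hat x_i)-F(x^*)\big)\le R^2+a^2L^2E+2aL\sqrt{n\omega Q_H}-\frac{Q_H}{\theta_H}\le R^2+a^2L^2(E+n\omega\theta_H).
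$$
The stated value of $a$ gives (5). ∎

### B. Proof of the lower bound in equation (8)

Scale so that $L=R=1$, and write $V=V_0$. We use maxima of affine functions as in [17], [12], orthogonality relations in the spirit of [18], and the random rotation argument of [19]. The main task is to construct the slopes.

**An inequality for one interval.** Let $\alpha$ attain $\Phi=\Phi_h(v)$, and put $\phi=h\alpha<\pi$. Setting the derivative in (7) to zero gives
$$
\ell v=\cos\phi-c+\sin\phi\cot\alpha .
$$
With $\mu=c\sin\phi\cot\alpha/\ell$, it follows that
$$
cv=\mu+\frac{c\cos\phi-c^2}{\ell},\qquad \Phi=\mu+\frac{1-c\cos\phi}{\ell}.
$$
Let $\mu_t=\mu\cos^{-2t}\alpha$. We claim that, for all real $b_0,\dots,b_h$,

$$
\Phi b_0^2-\frac vc\,b_h^2+2\sum_{t=1}^h\mu_tb_t(b_t-b_{t-1})\ge\frac{(b_0-b_h)^2}{\ell}. \tag{21}
$$

Define $\Psi_\alpha(x,y)=\big((x^2+y^2)\cos\alpha-2xy\big)/\sin\alpha$. For positive $\alpha,\alpha'$ with $\alpha+\alpha'<\pi$, minimizing a convex quadratic in $y$ gives
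$$
\Psi_\alpha(x,y)+\Psi_{\alpha'}(y,z)\ge\Psi_{\alpha+\alpha'}(x,z).
$$
Substitute $b_t=y_t\cos^t\alpha$. Then
$$
\begin{aligned}
2\sum_t\mu_tb_t(b_t-b_{t-1})&=\mu(y_h^2-y_0^2)+\mu\tan\alpha\sum_t\Psi_\alpha(y_{t-1},y_t)\\
&\ge\mu(y_h^2-y_0^2)+\frac c\ell\big((y_0^2+y_h^2)\cos\phi-2y_0y_h\big).
\end{aligned}
$$
Adding $\Phi y_0^2-cv\,y_h^2$ turns the right side into $(y_0-cy_h)^2/\ell$. This proves (21).

**The slopes.** Let $I_j$ be the set of iterations in interval $j$, and let $I_{H+1}=\{T+1\}$. Put $C_j=c_1\cdots c_j$, $W_j=C_{j-1}\ell_j$ for $j\le H$, and $W_{H+1}=C_H$. Then $\sum_jW_j=V$.

Given $\xi\in\mathbb R^{T+1}$, set $b_t=\sum_{s>t}\xi_s$. Apply (21) on interval $j$, divide by $VC_{j-1}$, and sum over $j$. The endpoint terms telescope. For some numbers $\tilde\mu_t$ independent of $\xi$, we obtain
$$
b_0^2-2\sum_{t\le T}\tilde\mu_t\xi_tb_t\ge\sum_{j\le H+1}\frac1{VW_j}\Big(\sum_{t\in I_j}\xi_t\Big)^2 .
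$$
The left side is $\xi^TK\xi$, where $K_{tt}=1$ and $K_{st}=1-\tilde\mu_{\min\{s,t\}}$ for $s\ne t$. The difference of the two sides is a positive semidefinite form, so its matrix is the Gram matrix of some vectors $\chi_1,\dots,\chi_{T+1}$.

Choose unit vectors $\nu_1,\dots,\nu_n\in\mathbb R^2$ with sum zero, and orthonormal vectors $e_1,\dots,e_{H+1}$. In an orthogonal direct sum, of dimension $d_0$ say, define
$$
g_{it}=\Big(\frac{e_j}{\sqrt{VW_j}},\ \nu_i\otimes\chi_t\Big)\quad(t\in I_j),\qquad x^\circ=\Big(-\sum_j\sqrt{W_j/V}\,e_j,\ 0\Big).
$$
Then $\|g_{it}\|=\|x^\circ\|=1$ and $\langle g_{it},x^\circ\rangle=-1/V$. Moreover, $\langle g_{is},g_{it}\rangle=K_{st}$, and $\langle g_{ls},g_{it}\rangle=\langle\nu_l,\nu_i\rangle K_{st}$ when $s$ and $t$ lie in different intervals.

For $t\in I_j$, let $\mathcal S_{it}$ be the span of all $g_{ls}$ with $s\le t_{j-1}$ and all $g_{is}$ with $s<t$. The form of $K$ and the identity $\sum_l\nu_l=0$ give

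$$
g_{it'}-g_{it}\perp\mathcal S_{it}\quad(t'>t),\qquad \frac1n\sum_lg_{l,T+1}\perp\mathcal S_{i,T+1}. \tag{22}
$$

**The functions.** Let $O:\mathbb R^{d_0}\to\mathbb R^d$ be a uniformly random linear isometry. For $\gamma\in(0,1)$, define
$$
f_i(x)=\max\Big\{0,\ \|x\|-1,\ \max_{t\le T+1}\big[(1-\gamma)\big(\langle Og_{it},x\rangle+1/V\big)-t\gamma\big]\Big\}.
$$
These functions are convex, nonnegative and 1-Lipschitz, and they vanish at $Ox^\circ$. The oracle returns the subgradient of least norm. If $\|x\|>2/\gamma$, only the piece $\|x\|-1$ is active.

Run any algorithm with a modified oracle, which answers iteration $t$ after deleting the affine pieces of index greater than $t$. By induction, the query $u_{it}$ depends only on the algorithm's random seed and the restriction of $O$ to $\mathcal S_{it}$. The same holds for the output, which we denote by $u_{i,T+1}$.

Condition on this information, and let $g$ be one of the vectors in (22) orthogonal to $\mathcal S_{it}$. Then $Og$ is uniform on a sphere of radius at most $2$ in a subspace of dimension at least $d-d_0$. By Chebyshev's inequality,
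$$
\Pr\big(\|u_{it}\|\le2/\gamma\ \text{ and }\ |\langle Og,u_{it}\rangle|\ge\gamma\big)\le\frac{16}{\gamma^4(d-d_0)}.
$$
The number of these events does not depend on $d$. As $d\to\infty$, the probability that any occurs tends to zero, uniformly over algorithms.

Suppose none occurs. At each query, every deleted piece is strictly below piece $t$ or strictly below $\|x\|-1$. The modified and true oracles therefore agree, and so do the two runs. An output of norm greater than $2/\gamma$ has $F\ge1\ge1/V$. For any other output, averaging the pieces of index $T+1$ gives
$$
F(\hat x_i)\ge(1-\gamma)(1/V-\gamma)-(T+1)\gamma .
$$
Let $d\to\infty$ and then $\gamma\to0$. ∎

### C. Proof of equation (9)

Drop the index $j$, and write $v=V_j$ and $\Phi=V_{j-1}$. Since $\Phi>v$, we have $\eta<1$. Take the maximizing arc with $|q_0|=1$, and put $b=1-c^2=\sum_t|\delta_t|^2\le h\alpha^2$. From $\ell=\Phi-cv$ we get
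$$
\ell^2=b(\Phi^2-v^2)+(c\Phi-v)^2,\qquad \ell=b\Phi+c(c\Phi-v).
$$
Also, $hb-\ell^2=\sum_{s<t}|\delta_s-\delta_t|^2$. Therefore

$$
\eta hb=(c\Phi-v)^2+\sum_{s<t}|\delta_s-\delta_t|^2 . \tag{23}
$$

This proves $\eta\ge0$. The remaining inequality is trivial if $\eta\ge1/36$, so assume $\eta<1/36$.

We have $\ell\ge\sqrt{(1-\eta)hb}$ and $|c\Phi-v|\le\sqrt{\eta hb}$. Hence $b\Phi\ge(1-2\sqrt\eta)\sqrt{hb}$, and so
$$
\alpha\ge\frac{1-2\sqrt\eta}{\Phi}.
$$

Next, $|\delta_s-\delta_t|^2\ge|\delta_s|^2\sin^2((t-s)\alpha)$. Both $|\delta_s|^2$ and $\sum_{t>s}\sin^2((t-s)\alpha)$ are nonincreasing in $s$. Chebyshev's sum inequality and (23) give
$$
\eta\ge\frac1{h^2}\sum_{s<t}\sin^2((t-s)\alpha)=\frac14\Big(1-\frac{\sin^2h\alpha}{h^2\sin^2\alpha}\Big).
$$
On $|x|<\pi$, the series $\log(\sin x/x)=-x^2/6-\cdots$ has no positive coefficient. It follows that $1-4\eta\le\exp(-(h^2-1)\alpha^2/3)$. Using $-\log(1-x)\le x/(1-x)$, we conclude that
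$$
\eta\ge(1-4\eta)(1-2\sqrt\eta)^2\,\frac{h^2-1}{12\Phi^2}\ge(1-6\sqrt\eta)\,\frac{h^2-1}{12\Phi^2}.\qquad∎
$$

### D. Proof of equation (12)

Consider an arc with $h$ unit steps ending at squared radius $M\ge3h^2$. Its angles satisfy $\alpha_t\le\tan\alpha_t=1/|q_t|\le M^{-1/2}$, so their sum is less than $\pi/2$.

Let $\psi_t$ be the direction angle of step $t$, and let $\bar\psi$ be the mean of these angles. Then $|\psi_s-\psi_t|\le|s-t|/\sqrt M$. Projecting the chord onto direction $\bar\psi$ gives
$$
|q_0-q_h|\ge\sum_t\cos(\psi_t-\bar\psi)\ge h-\frac1{4h}\sum_{s,t}(\psi_s-\psi_t)^2\ge h-\frac{h^3}{24M}.
$$

Since $\cos(\sum_t\alpha_t)\le\prod_t\cos\alpha_t$, we have $\langle q_h,q_0-q_h\rangle\le0$. Also, $\langle q_0,q_0-q_h\rangle>0$. The chord has length at most $h$, so the first coordinate of $q_0$ lies in $[0,h]$ and that of $q_h$ lies in $[-h,0]$.

We now realize the prescribed $\theta_j$. For $j<H$, write $q=(-B,Y)$, $q'=(A,Y')$ and $\bar h=\max\{h_j,h_{j+1}\}$. Then $0\le A,B\le\bar h$ and $YY'\ge M_j-\bar h^2$, and
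$$
\langle q',q'-Dq\rangle=M_j+\sigma_j+AB-\beta_jYY'.
$$
This is at least $M_j$ at $\beta_j=0$ and at most $3\bar h^2$ at $\beta_j=1$. By (11), some $\beta_j\in[0,1]$ gives the prescribed value.

At the last step take $\beta_H=0$. This replaces $\theta_H$ by a number in $[M_H,2M_H]$, and increasing $\theta_H$ preserves (4).

Finally, $E=T+M_H$ and $W\ge T-\sum_jh_j^3/(24M_j)$. By (5) and the inequality $x^2/y\ge2x-y$,
$$
(LR/\mathrm{Err})^2\ge2W-E-2n\omega M_H ,
$$
which gives (12). ∎

### E. Proof of equation (19)

The drifts always sum to zero, so $\bar x(t+1)=\bar y$. Just before the coin flip at iteration $t$, put
$$
\xi=y^\perp,\qquad S=s(t)^\perp,\qquad \zeta=S+Nv,\qquad J_t=\frac{\|S\|^2+\|\zeta\|^2}{N}.
$$
Then $J_1=0$. Set $J_{T+1}=0$, and define
$$
Z_t=\|x(t+1)^\perp\|^2-\|\xi\|^2+J_{t+1}-J_t .
$$

If the nodes communicate, then $x(t+1)^\perp=-S/N$. The new $S$ is $(N-1)S/N$ and the new $\zeta$ is zero. Thus
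$$
Z_t=-\|\xi\|^2-\frac{\|\zeta\|^2}N .
$$
This also covers $N=1$.

Otherwise, $x(t+1)^\perp=\xi+v$. The new $\zeta$ is $\zeta+\xi$ and the new $S$ is $\zeta+\xi-(N-1)v$. After substituting $S=\zeta-Nv$, all terms containing $v$ cancel, leaving
$$
Z_t=\frac{2\|\zeta+\xi\|^2}{N-1}-\frac{2\|\zeta\|^2}{N}.
$$

The coin is independent of $\xi$ and $\zeta$. Weighting the first case by $2/(1+\sqrt N)$ and the second by the complementary probability gives
$$
\mathbb E[Z_t\mid\xi,\zeta]=-\frac{2\sqrt N}{(1+\sqrt N)^2}\Big\|\xi-\frac{\zeta}{\sqrt N}\Big\|^2\le0 .
$$

Write $\varepsilon_t=\frac1n\sum_if_i(x_i(t))-F(x^*)$. The subgradient inequality gives, for $t\le T$,
$$
\|x(t+1)-x^*\|^2+J_{t+1}\le\|x(t)-x^*\|^2+J_t-2a\varepsilon_t+a^2L^2+Z_t .
$$
Lipschitz continuity gives $2a\varepsilon_{T+1}\le\|x(T+1)-x^*\|^2+a^2L^2$. Summing and taking expectations,
$$
2a\,\mathbb E\sum_{t=1}^{T+1}\varepsilon_t\le R^2+a^2L^2(T+1).
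$$
The iterates of every node average to the same point $\hat x$. By convexity, $F(\hat x)-F(x^*)\le\sum_t\varepsilon_t/(T+1)$. Substituting $a=R/(L\sqrt{T+1})$ proves (19). ∎
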